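# Optimal On-Path Estimation of Superposition Weights for Log-Concave Diffusion Models on a Fixed Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Superposition combines $M$ diffusion models by weighting each in proportion to its density at the current point. Skreta et al. (2025) compute these weights with the Itô density estimator, which can miss a single log-density by order $d/N$ after $N$ steps in dimension $d$. We show that the weights can be exponentially more accurate in their dependence on $d$. For arbitrary log-concave models, along an exact trajectory of their mixture over a noise range of logarithmic length $R\in[1,d]$, the Itô weights with $N\ge4R$ steps have discretization error $O(R\log d\,\log M/N)$ in KL divergence. We prove a matching lower bound for every estimator that evaluates scores on the trajectory, at $N$ noise levels fixed in advance, and must be accurate at all noise levels. The bounds match when $N\ge R\log d$ and both $N$ and $\log M$ are at most small powers of $d$. The lower bound uses inexact scores, with an error polynomially smaller than the bound itself. In this setting the Itô estimator is minimax optimal up to an absolute constant.

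## 1 Introduction

Pre-trained diffusion models can be combined during generation without further training. In the OR operation of SuperDiff (Skreta et al., 2025), the drift is an average of the models' scores, weighted by their current densities. The Itô density estimator supplies these densities from scores that the sampler has already computed.

The existing analysis compares this estimator with Hutchinson's trace estimator, one density at a time. In high dimension that comparison is discouraging. Even for a point mass, estimating the log-density to within one nat takes order $d$ steps, and image models use far fewer steps than dimensions. Yet the weights depend only on differences of log-densities, and only on models that the trajectory has not ruled out. This leaves room both for a better analysis and for a better estimator, so we ask: ***how accurately can the superposition weights be recovered from the scores seen along one trajectory?***

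**Present work.** For log-concave models and fixed time grids, in the regime of Corollary 1, the optimal KL error is

$$\Theta\!\left(\frac{R\,\log d\,\log M}{N}\right).$$

Theorem 1 shows that the unmodified Itô estimator attains this rate along exact trajectories. It needs no separation between models and no bound on their condition numbers. With a small temperature adjustment, it extends to models with one-sided Lipschitz scores.

Theorem 2 constructs log-concave models, with nearly exact scores, on which no other use of the same information improves the rate. This includes higher-order quadrature, control variates and learned corrections, all with unlimited computation.

## 2 Preliminaries

Throughout, $M\ge2$, and $c,C$ denote positive absolute constants.

### 2.1 Regular diffusion models

Let $p^1,\dots,p^M$ be distributions on $\mathbb R^d$ with finite second moments, and put

$$q_t^i=p^i*\mathcal N(0,tI),\qquad s_t^i=\nabla\log q_t^i,\qquad H_t^i=\nabla s_t^i .$$

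A general schedule $(\alpha_t,\sigma_t)$ reduces to this one after dividing the state by $\alpha_t$. Density ratios are unchanged by this rescaling.

For $L\ge1$, call the models **$L$-regular** if $H_t^i(x)\preceq\frac{L-1}{t}I$ for all $i$, $x$ and $t>0$. Log-concave distributions are $1$-regular, because convolution preserves log-concavity. Tweedie's formula always gives $H_t^i\succeq-I/t$. For $L$-regular models, therefore, $H^i_t$ and $H_t^i-H_t^j$ have operator norm at most $L/t$.

Draw a uniform label $Z\in[M]$, draw $x_0\sim p^Z$, and add an independent Brownian motion to obtain $(x_t)_{t\ge0}$. Given $Z$, this trajectory solves $dx=s_t^Z\,d\tau+dW$ in reverse time $\tau$. Unconditionally, it solves the superposed SDE of Skreta et al. (2025, Prop. 4), whose drift is $\sum_i\kappa_t^is_t^i$ with

$$\kappa_t^i=\frac{q_t^i(x_t)}{\sum_jq_t^j(x_t)}=\mathbb P(Z=i\mid x_t).$$

We write $\mathcal I(t)=I(Z;x_t)\le\log M$ for the mutual information.

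### 2.2 On-path estimators

Fix a range $[t_{\min},t_{\max}]$ and let $R=\log(t_{\max}/t_{\min})$. An **on-path estimator** chooses a grid $t_0>\dots>t_{N-1}$ in this range in advance. Put $t_N=t_{\min}$ and $\Delta_k=t_k-t_{k+1}$. At level $t_k$, an oracle returns approximate scores $\hat s_k^1,\dots,\hat s_k^M$, which depend on $x_{t_k}$ and on fresh independent randomness. Its error is

$$\varepsilon_{\rm sc}^2=\sum_{k<N}\Delta_k\,\mathbb E\big|\hat s_k^Z-s_{t_k}^Z(x_{t_k})\big|^2 .$$

Thus each model is tested only on its own distribution.

For each $t$ in the range, the estimator outputs weights $\hat\kappa_t$. It may use the trajectory on $[t,t_{\max}]$ and the answers at levels $t_k\ge t$, and it has no other access to the models. Its **risk** is

$$\sup_{t\in[t_{\min},t_{\max}]}\mathbb E\,\mathrm{KL}(\kappa_t\,\|\,\hat\kappa_t).$$

The **Itô weights** with temperature $T$ use the grid $t_k=t_{\max}e^{-kh}$, where $h=R/N$. They start uniform, and for $t\in[t_{k+1},t_k]$ they are given by

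$$\hat\kappa_t^i\propto\hat\kappa_{t_k}^i\exp\Big(T\Big[\langle x_t-x_{t_k},\hat s_k^i\rangle-\frac{t_k-t}{2}|\hat s_k^i|^2\Big]\Big).\tag{1}$$

The bracket is the Euler step of the Itô density estimator, and (1) is the OR weight update in Algorithm 1 of Skreta et al. (2025).

## 3 Accuracy of the superposition weights

Estimating the densities separately cannot give a bound logarithmic in $d$.

> **Proposition 1** [Bias of one log-density]. For a point mass, exact scores and $N\ge R$, the Itô estimate of $\log q_{t_N}(x_{t_N})-\log q_{t_0}(x_{t_0})$ has bias at least $dR^2/(6N)$ in absolute value.

Indeed, each true increment has mean $dh/2$ and its estimate has mean $d(1-e^{-h})/2$. These differ by at least $dh^2/6$ when $h\le1$.

**Method overview.** There are two obstacles to a sharp rate.

- **(C1)** The error in a log-ratio is governed by $\|H^i-H^j\|_F^2$, which can be of order $d/t^2$. We must show that it is much smaller for pairs of models that are both still plausible.
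- **(C2)** Each score reveals $d$ numbers. A hard instance must hide a change in the density ratio from all of them, at all grid points.

### 3.1 The error of the Itô weights

> **Theorem 1** [Upper bound]. Suppose that the models are $L$-regular and $N\ge4LR$. The Itô weights with $T=1-(L-1)(e^h-1)$ have risk at most
> $$\mathcal I(t_{\max})+\frac{\varepsilon_{\rm sc}^2}{2}+C\,\frac{LR}{N}\,\log\big(2d(1+LR)\big)\log M .$$
> For log-concave models, $L=T=1$.

See App. A for the proof. We express the risk through the information lost by freezing the scores during a step. An interpolation bounds this loss by the Hessian difference between the true model and a posterior sample of the model. A log-convexity argument then resolves (C1).

The first term is the cost of starting from uniform weights, and is at most $\operatorname{tr}\operatorname{Cov}(x_0)/(2t_{\max})$. The theorem also applies to classification. Given a sample $x_{t_{\min}}$, adding noise produces an exact trajectory, so all $N$ scores per class can be evaluated in parallel.

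### 3.2 A lower bound for every on-path estimator

> **Theorem 2** [Lower bound]. Let $d$ be sufficiently large, $R\ge1$ and $N\le d^{1/50}$, and let $M\le2^{\sqrt d}$ be a power of two. For every on-path estimator there are $M$ log-concave models and an oracle satisfying
> $$\mathcal I(t_{\max})\le d^{-1/30}\log M,\qquad\varepsilon_{\rm sc}^2\le d^{-1/30}\log M,\tag{2}$$
> on which its risk is at least
> $$c\,\log M\cdot\min\Big\{1,\frac{R\log d}{N}\Big\}.$$

See App. B for the proof. For $M=2$, one model is Gaussian. The other perturbs it by small waves of two frequencies, both of order $\sqrt{\log d}$, in a hidden basis. To resolve (C2), we shift the wave amplitudes so that the two frequencies cancel in every inner product between a score and a trajectory increment, while their effects on the density do not cancel.

### 3.3 The minimax rate

> **Corollary 1** [Optimality of the Itô weights]. Assume the conditions of Theorem 2 and $N\ge R\log d$. Over log-concave models and oracles satisfying (2), the minimax risk of on-path estimators is $\Theta(R\log d\,\log M/N)$. The Itô weights with $T=1$ attain this rate.

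Here $R\le d$, and the quantities in (2) are polynomially smaller than the stated rate, so the two theorems match. When $N<R\log d$, Theorem 2 shows that no on-path estimator improves on uniform weights by more than a constant factor in the worst case.

## 4 Related work

**Densities from scores.** The closest work is Skreta et al. (2025), who prove that the estimator is exact in continuous time and compute its one-step variance. Karczewski et al. (2025) found a similar identity, and He et al. (2025) derive both from ratios of path measures. Chewi et al. (2025) reduce density estimation to score estimation at a cost polynomial in $d$. A. Li et al. (2023) observed empirically that sharing noise between classes makes diffusion classifiers more accurate. We know of no earlier published bound for the Itô weights that is logarithmic in $d$ for general log-concave models, or of a matching lower bound.

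**Mixtures and query complexity.** M. Li and Chen (2024) locate the noise levels at which log-concave components separate. Iguchi and Fearnhead (2026) study posterior weights for clustered data. For sampling general distributions, Xun and Price (2026) and Chen et al. (2026) establish a query complexity of $\widetilde\Theta(\sqrt d)$.

**Techniques.** Lemma 2 adapts the log-convexity method of Agmon and Nirenberg (1967) and the parabolic frequency of Poon (1996). Lemma 4 is an interpolation in the style of Guerra and Toninelli (2002) and Barbier and Macris (2019). Oscillating perturbations are standard in deconvolution lower bounds (Carroll and Hall, 1988), and hidden rotations in trace estimation (Wimmer et al., 2014). Lower bounds for all schemes on a given time grid go back to Clark and Cameron (1980).

## 5 Conclusion

For log-concave models, the number of steps needed for accurate superposition weights grows only logarithmically with the dimension. In the setting of Corollary 1, the Itô estimator can be improved by at most a constant factor.

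**Limitations.** Theorem 1 concerns exact trajectories. It does not cover the sampler's own discretization error, feedback of estimated weights into the drift, or the AND operation. Theorem 2 does not cover adaptive grids, off-path queries, exact scores, or accuracy at a single prescribed noise level. We do not claim that the dependence on $L$ is optimal.

**Future work.** The hard instance places the transition between models where the grid is sparse. An adaptive grid could try to detect that transition, and its optimal rate is not determined here.

# Appendix

## A Proof of Theorem 1

### A.1 Standard tools

We use the following facts about an $a$-strongly log-concave law $\mu$.

- **Poincaré and transport inequalities** (Bakry et al., 2014). We have $\operatorname{Var}_\mu f\le a^{-1}\int|\nabla f|^2d\mu$ and $W_2^2(\nu,\mu)\le2a^{-1}\mathrm{KL}(\nu\|\mu)$.
- **Convex domination** (Hargé, 2004). If $m$ is the mean of $\mu$ and $f$ is convex, then $\int f\,d\mu\le\int f\,d\mathcal N(m,a^{-1}I)$.

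Let $\Phi(t)=\mathbb E|s_t^Z-\sum_j\kappa_t^js_t^j|^2$, with scores evaluated at $x_t$. De Bruijn's identity gives $\mathcal I'=-\Phi/2$, so $\int_0^\infty\Phi\le2\log M$. Mutual information in a Gaussian channel is concave in the signal-to-noise ratio (Guo et al., 2005).

Given $x_t=x$ and $Z=i$, the point $x_{t-\tau}$ has density proportional to

$$q^i_{t-\tau}(y)\,e^{-|y-x|^2/(2\tau)}.\tag{3}$$

Its mean is $x+\tau s_t^i(x)$. It is strongly log-concave with parameter $\frac1\tau-\frac{L-1}{t-\tau}$ whenever this number is positive.

Throughout this appendix,

$$\theta=\theta(t)=\frac{t}{4L},\qquad\delta=\frac1{1+LR},\qquad\Lambda=\log\frac{2d}{\delta}.$$

### A.2 Hessians of plausible models

> **Lemma 1** [Regularity]. We have $\|H_t^i(x)-H_t^i(x')\|_F\le C\theta^{-3/2}|x-x'|$. Every spatial derivative of $H_t^i$ is bounded in $x$, locally uniformly in $t$.

*Proof.* Let $Y$ be a centered sample from (3) with $\tau=\theta$. Its law is $(2\theta)^{-1}$-strongly log-concave. For $k\ge3$, the tensor $\nabla^k\log q_t^i(x)$ is $\theta^{-k}$ times the $k$-th cumulant of $Y$, which is bounded uniformly in $x$ by convex domination. For a unit vector $v$ and a symmetric matrix $B$, Poincaré's inequality gives

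$$|\langle B,\partial_vH_t^i\rangle|=\theta^{-3}\big|\operatorname{Cov}(\langle v,Y\rangle,Y^\top BY)\big|\le\theta^{-3}\sqrt{2\theta}\cdot4\theta\|B\|_F.\qquad\square$$

> **Lemma 2** [Reverse Poincaré inequality for score differences]. Let $\mu$ be the law of $x_t$ given $x_{t+\theta}=x$ and $Z=i$. For every $j$, the field $D=s_t^i-s_t^j$ satisfies
> $$\theta^2\int\|\nabla D\|_F^2\,d\mu\le C\Lambda\Big(\theta\int|D|^2d\mu+\delta\Big).$$

*Proof.* Rescale so that $\theta=1$. For $\tau\in(0,2]$, evaluate all fields at noise level $t+1-\tau$, and let $\mu_\tau$ be the conditional law of the trajectory at that level. The matrices $H^i$, $H^j$ and $\nabla D$ have operator norm at most $1$. Lemma 1 and the Gaussian tails of $\mu_\tau$ justify the differentiations and integrations by parts below.

Let $\mathcal G=\partial_\tau+\frac12\Delta+s^i\cdot\nabla$. The heat equation gives $\partial_\tau s^j+\frac12\Delta s^j+H^js^j=0$. Hence

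$$\mathcal GD=F:=-H^jD,\qquad|F|\le|D|.\tag{4}$$

With norms and inner products in $L^2(\mu_\tau)$, set $J=\|D\|^2$ and $Q=\|\nabla D\|^2\le d$. If $J$ vanishes at some time, then $p^i=p^j$ and the claim is trivial. So assume $J>0$.

Put $A=-(\Delta+\nabla\log\mu_\tau\cdot\nabla)D$. Then $Q=\langle A,D\rangle$ and $J'=Q+2\langle F,D\rangle$. Each component $D_a$ satisfies $\mathcal G\nabla D_a=\nabla F_a-H^i\nabla D_a$, so

$$Q'=\|\nabla^2D\|^2+2\langle A,F\rangle-2\sum_a\langle\nabla D_a,H^i\nabla D_a\rangle.$$

By (3), $-\nabla^2\log\mu_\tau=I/\tau-H^i$. Bochner's identity therefore reads

$$\|A\|^2=\|\nabla^2D\|^2+Q/\tau-\sum_a\langle\nabla D_a,H^i\nabla D_a\rangle.$$

It follows that $Q'\ge\|A\|^2+2\langle A,F\rangle-(1+1/\tau)Q$. Completing squares gives

$$Q'J-QJ'\ge\big(\|A+F\|^2J-\langle A+F,D\rangle^2\big)-\|F\|^2J-(1+1/\tau)QJ.$$

The first bracket is nonnegative by Cauchy–Schwarz. Thus the frequency $n=Q/J$ satisfies $(\tau e^\tau n)'\ge-\tau e^\tau$, and so $n(1)\le C(1+n(\tau))$ for $\tau\in[1,2]$.

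We also have $n\le(\log J)'+2$, while $J'\le d+2J$ gives $J(2)\le e^2(J(1)+d)$. Averaging over $\tau\in[1,2]$ yields

$$Q(1)\le CJ(1)\big(1+\log(1+d/J(1))\big).$$

The right side increases with $J(1)$. Replacing $J(1)$ by $J(1)+\delta$ proves the lemma. $\square$

For $\gamma\ge0$, introduce the auxiliary observation

$$y=\gamma s_t^Z(x_t)+\sqrt\gamma\,g,\qquad g\sim\mathcal N(0,I)\text{ independent}.$$

Let $\pi$ be the posterior of $Z$ given $(x_t,y)$, and draw $Z'\sim\pi$ with fresh randomness. Then $Z$ and $Z'$ are i.i.d. given $(x_t,y)$.

> **Lemma 3** [Posterior Hessian bound]. For $0\le\gamma\le2\theta$,
> $$\theta^2\,\mathbb E\|H_t^Z(x_t)-H_t^{Z'}(x_t)\|_F^2\le C\Lambda\big(\theta\Phi(t)+\mathcal I(t)-\mathcal I(t+\theta)+\delta\big).$$

*Proof.* Write $\bar x=x_{t+\theta}$. Let $\mu$ be the law of $x_t$ given $(Z,\bar x)$, and let $\nu$ be its law given $(Z,Z',\bar x)$. Since $(Z',x_t,y,\bar x)$ and $(Z,x_t,y,\bar x)$ have the same law,

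$$\begin{aligned}\mathbb E\,\mathrm{KL}(\nu\|\mu)&=I(Z';x_t\mid Z,\bar x)\le I(Z';x_t,y,Z\mid\bar x)=I(Z;x_t,y\mid\bar x)\\&\le\mathcal I(t)-\mathcal I(t+\theta)+\gamma\Phi(t)/2.\end{aligned}$$

The law $\mu$ is $(2\theta)^{-1}$-strongly log-concave, so $W_2^2(\nu,\mu)\le4\theta\,\mathrm{KL}(\nu\|\mu)$.

Let $D=s_t^Z-s_t^{Z'}$. The function $|D|$ is $\theta^{-1}$-Lipschitz, and $\|\nabla D\|_F$ is $C\theta^{-3/2}$-Lipschitz by Lemma 1. An optimal coupling gives

$$\theta^2\!\int\|\nabla D\|_F^2d\nu\le2\theta^2\!\int\|\nabla D\|_F^2d\mu+C\,\mathrm{KL}(\nu\|\mu),$$

$$\theta\!\int|D|^2d\mu\le2\theta\!\int|D|^2d\nu+C\,\mathrm{KL}(\nu\|\mu).$$

Join these inequalities by Lemma 2 and take expectations. It remains to note that $\mathbb E|D(x_t)|^2=2\,\mathbb E\operatorname{tr}\operatorname{Cov}(s_t^Z\mid x_t,y)\le2\Phi(t)$. $\square$

### A.3 Information lost in one step

Let $\mathcal E(t,\gamma)$ be the conditional entropy of $Z$ given $(x_t,y)$. In particular, $\mathcal E(t,0)=\log M-\mathcal I(t)$.

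> **Lemma 4** [Freezing the scores]. With $\gamma=t-t_{k+1}$ inside the integral,
> $$\mathcal E(t_k,\Delta_k)-\mathcal E(t_{k+1},0)\le e_k:=\int_{t_{k+1}}^{t_k}\Big(\frac\gamma2\,\mathbb E\|H_t^Z-H_t^{Z'}\|_F^2+\frac\gamma t\Phi(t)\Big)dt.$$

*Proof.* Run the reverse process with $t=t_k-\tau$ and $\gamma=\Delta_k-\tau$, keeping $Z$ and $g$ fixed. Define

$$D_j=s^Z-s^j,\qquad K_j=H^Z-H^j,\qquad w_j=y-\gamma s^j.$$

Then $\mathcal E(t,\gamma)=\mathbb E\log\sum_je^{u_j}$, where

$$u_j=\log\frac{\pi_j}{\pi_Z}=\log\frac{q^j}{q^Z}-\sqrt\gamma\langle g,D_j\rangle-\frac\gamma2|D_j|^2.$$

Itô's formula and (4) give

$$d\log\frac{q^j}{q^Z}=-\langle D_j,dW\rangle-\tfrac12|D_j|^2d\tau,\qquad dD_j=K_j\,dW-H^jD_j\,d\tau.$$

Consequently,

$$du_j=-\langle D_j+K_jw_j,dW\rangle+\Big(\frac{\langle g,D_j\rangle}{2\sqrt\gamma}+\langle w_j,H^jD_j\rangle-\frac\gamma2\|K_j\|_F^2\Big)d\tau.$$

The martingale terms are square integrable, and $\gamma^{-1/2}$ is integrable in $\tau$.

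Let $\bar s=\sum_j\pi_js^j$, $\bar H=\sum_j\pi_jH^j$ and $S=\operatorname{Cov}_{j\sim\pi}(s^j)$. The second-order Itô term of $\log\sum_je^{u_j}$ is

$$\tfrac12\operatorname{tr}\operatorname{Cov}_{j\sim\pi}(D_j+K_jw_j)\ge\tfrac12\operatorname{tr}S+\sum_j\pi_j\langle\bar s-s^j,K_jw_j\rangle.$$

We evaluate three terms by Gaussian integration by parts, $\mathbb E\langle g,f\rangle=\sqrt\gamma\,\mathbb E\operatorname{div}_yf$. We use $\nabla_y\pi_j=\pi_j(s^j-\bar s)$, $\nabla_y\bar s=S$ and $w_Z=\sqrt\gamma g$. First,

$$\mathbb E\frac{\langle g,D_{Z'}\rangle}{2\sqrt\gamma}=\mathbb E\frac{\langle g,s^Z-\bar s\rangle}{2\sqrt\gamma}=-\tfrac12\mathbb E\operatorname{tr}S.$$

Second, exchanging $Z$ and $Z'$,

$$\mathbb E\langle w_{Z'},H^{Z'}D_{Z'}\rangle=\sqrt\gamma\,\mathbb E\langle g,H^Z(\bar s-s^Z)\rangle=\gamma\,\mathbb E\operatorname{tr}(H^ZS)\ge-\frac\gamma t\Phi(t).$$

Third, by the same exchange,

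$$\begin{aligned}\mathbb E\langle\bar s-s^{Z'},K_{Z'}w_{Z'}\rangle&=\sqrt\gamma\,\mathbb E\langle g,(\bar H-H^Z)(\bar s-s^Z)\rangle\\&=\gamma\,\mathbb E\Big[\operatorname{tr}\big((\bar H-H^Z)S\big)+\sum_j\pi_j\langle s^j-\bar s,H^j(\bar s-s^Z)\rangle\Big].\end{aligned}$$

This vanishes because $Z\sim\pi$ given $(x_t,y)$. Adding the terms gives

$$\frac{d\mathcal E}{d\tau}\ge-\frac\gamma2\mathbb E\|K_{Z'}\|_F^2-\frac\gamma t\Phi(t).$$

Integrating over the step proves the claim. $\square$

### A.4 Summing the errors

We may assume that the evaluation time is a grid point $t_n$, by shortening the last step. The proof uses only $\Delta_k\le(e^h-1)t_{k+1}$. Since $Lh\le1/4$, we have $1/2\le1-2Lh\le T\le1$.

Condition on $Z$, the trajectory down to $t_k$, and the oracle answers through step $k$. By (1), the increase in $-\log\hat\kappa^Z$ during step $k$ is a convex function of $v=x_{t_{k+1}}-x_{t_k}$. By (3), $v$ has mean $\Delta_ks^Z$ and is $(T/\Delta_k)$-strongly log-concave. Convex domination lets us replace it by $v\sim G_Z$, where

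$$G_j=\mathcal N\big(\Delta_ks^j,(\Delta_k/T)I\big),\qquad\hat G_j=\mathcal N\big(\Delta_k\hat s^j,(\Delta_k/T)I\big).$$

The expected increase is therefore at most

$$\mathbb E\log\frac{\sum_j\hat\kappa^j\hat G_j(v)}{\sum_j\kappa^jG_j(v)}+\mathbb E\log\frac{\sum_j\kappa^jG_j(v)}{G_Z(v)}+\mathbb E\log\frac{G_Z(v)}{\hat G_Z(v)}.$$

The posterior of $Z$ given the observed past is $\kappa_{t_k}$, so the first term is minus a KL divergence. The third equals $\frac12T\Delta_k\mathbb E|\hat s^Z-s^Z|^2$. The second equals $\mathcal E(t_k,T\Delta_k)-\mathcal E(t_k,0)$. By concavity of mutual information and Lemma 4, it is at most

$$T\big(\mathcal E(t_k,\Delta_k)-\mathcal E(t_k,0)\big)\le-T\big(\mathcal I(t_{k+1})-\mathcal I(t_k)\big)+e_k.$$

Sum over $k$, starting from $-\log\hat\kappa^Z_{t_0}=\log M$, and subtract $\mathcal E(t_n,0)$. This gives

$$\mathbb E\,\mathrm{KL}(\kappa_{t_n}\|\hat\kappa_{t_n})\le\mathcal I(t_{\max})+\frac{\varepsilon_{\rm sc}^2}2+2Lh\log M+\sum_{k<n}e_k.$$

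In each $e_k$ we have $\gamma\le2ht=8Lh\theta\le2\theta$. Lemma 3 now yields

$$\sum_ke_k\le CLh\Lambda\int_{t_{\min}}^{t_{\max}}\Big(\Phi(t)+\frac{4L}{t}\big[\mathcal I(t)-\mathcal I(t+\theta)+\delta\big]\Big)dt.$$

For $a>1$, a change of variables gives $\int[\mathcal I(t)-\mathcal I(at)]\,dt/t\le\log a\cdot\log M$ over any interval. With $a=1+1/(4L)$, the last integral is at most $3\log M+4LR\delta\le C\log M$. Since $h=R/N$, Theorem 1 follows. $\square$

## B Proof of Theorem 2

We first take $M=2$, $d$ even and $N\le d^{1/20}$. We construct a level $t_*$ and a prior on instances with $\mathcal I(t_{\max}),\varepsilon_{\rm sc}^2\le d^{-1/13}$, depending only on the grid. Under this prior, every estimator has expected KL error at least $c\min\{1,R\log d/N\}$ at $t_*$. Asymptotic notation refers to $d\to\infty$, uniformly over grids, and $O_P$ denotes a bound in probability.

### B.1 The hard instances

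**A sparse window.** Put $w=1/\log d$. The window $[t_*,t_*\frac{1+2w}{1-2w}]$ has logarithmic length at most $5w$. Averaging over $\log t_*\in[\log t_{\min},\log(t_{\max}/2)]$ shows that some such window contains at most $17N/(R\log d)$ grid points. Fix it, and rescale so that $t_*=1$. This changes neither the risk nor $\varepsilon_{\rm sc}$.

Use the time variable $\rho=1/(1+t)$, in which the window is $[\frac12-w,\frac12]$. List the window's endpoints and all grid points with $t\ge1$ as $\rho_1<\dots<\rho_m=\frac12$, and put $\rho_0=0$. Define $n$ by $\rho_{m-n}=\frac12-w$. Then

$$m\le N+2,\qquad n\le1+\frac{17N}{R\log d}.\tag{5}$$

**The models.** Give half of the coordinates $a\in[d]$ the value $\lambda_a=\frac14\log d$, and the other half $\lambda_a=\frac12\log d$. For $\alpha\in\mathbb C^d$, define

$$\psi_\lambda(b,\rho)=e^{\mathrm i\sqrt{2\lambda}\,b-\lambda(1/2-\rho)},\qquad f_a(b,\rho)=d^{-1/2}\operatorname{Re}\big[\alpha_a\big(\psi_{\lambda_a}(b,\rho)-e^{-\lambda_a/2}\big)\big].$$

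Along a standard Brownian motion indexed by $\rho$, each $f_a$ is a mean-zero martingale. For an orthogonal matrix $O$, set

$$p^1=\mathcal N(0,I),\qquad\frac{dp^2}{dp^1}(x)=\prod_a\big(1+f_a((O^\top x)_a,1)\big).$$

Draw $O$ from Haar measure, and give $\alpha$ independent standard normal real and imaginary parts. Call $\alpha$ *admissible* if $\max_a|\alpha_a|\le\log d$. This has probability $1-o(1)$, and our prior is conditioned on it.

For admissible $\alpha$, both $|f_a|$ and $|\partial_b^2f_a|$ are at most $2d^{-1/4}\log^2d$ at $\rho=1$. Hence $p^2$ is a probability distribution. It is log-concave because $\partial_b^2\log(1+f_a)<1$.

Given $Z=1$, the process $b_\rho=\rho\,O^\top x_t$ is a standard Brownian motion independent of $(O,\alpha)$. The martingale property gives

$$\frac{q_t^2}{q_t^1}(x)=\prod_a\big(1+f_a(b_a,\rho)\big),\qquad b=\rho\,O^\top x.\tag{6}$$

At $t_{\max}\ge2$ we have $\rho\le\frac13$, so

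$$\mathcal I(t_{\max})\le\mathrm{KL}(q_{t_{\max}}^2\|q_{t_{\max}}^1)\le\sum_a\sup_bf_a^2\le4d^{-1/12}\log^2d\le d^{-1/13}.$$

**The oracle.** It is exact for model 1, and for model 2 at levels $t<1$. For $t\ge1$, it returns

$$\hat s^2=s_t^1+\rho\,O\big[(\partial_bf_a(b_a,\rho))_{a\le d}+\sigma(g_1+g_2)\big],\qquad\sigma=d^{-5/8},$$

where $g_1,g_2$ are fresh standard Gaussian vectors. By (6), the true score has $\partial_bf_a/(1+f_a)$ in place of $\partial_bf_a$, and no noise. At these levels $|f_a|\le2d^{-1/2}\log d$ and $|\partial_bf_a|\le d^{-1/2}\log^{3/2}d$. The mean squared error is thus at most $3\rho^2d^{-1/4}$ at every point. Since $\int_0^\infty\rho^2dt=1$ and $\rho$ decreases in $t$, we obtain $\varepsilon_{\rm sc}^2\le3d^{-1/4}$.

### B.2 A shift that the scores do not see

For a single coordinate, write $b_l=\sum_{k\le l}\delta_k\xi_k$ for its value at $\rho_l$, where $\delta_k=\sqrt{\rho_k-\rho_{k-1}}$ and $\xi\sim\mathcal N(0,I_m)$. Sums over $\lambda$ below run over its two values.

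> **Lemma 5** [Cancellation between frequencies]. There are complex functions $U_\lambda(\xi)$ and an absolute constant $c_1>0$ such that:
>
> 1. $\mathbb EU_\lambda=0$ and $\mathbb E|U_\lambda|^4\le Cn^2$;
> 2. $\sum_\lambda\mathbb E[U_\lambda\,\xi_k\,\partial_b\psi_\lambda(b_l,\rho_l)]=0$ for all $k,l\le m$;
> 3. $\sum_\lambda\mathbb E[U_\lambda\,\psi_\lambda(b_m,\frac12)]=2c_1$.

*Proof.* Let $\xi'$ consist of the last $n$ entries of $\xi$. For $l\ge m-n$, put $z_l=(\delta_k\mathbf 1_{k\le l})_{k>m-n}\in\mathbb R^n$, so that $b_l=b_{m-n}+\langle z_l,\xi'\rangle$. Define

$$u(z)=\langle z,z_m\rangle/w,\qquad r(z)=|z|^2-\langle z,z_m\rangle.$$

Then $r(z_l)=0$ and $\frac12-\rho_l=w(1-u(z_l))$.

Write $\omega=\sqrt{2\lambda}$ and $\beta=\lambda w\in\{\frac14,\frac12\}$. Taking the plus sign for $\beta=\frac12$ and the minus sign for $\beta=\frac14$, set

$$\varphi(u)=\pm\int_0^uy\,e^{\beta(1-y)}dy,\qquad\Psi(z)=\varphi(u(z))\,(1+\lambda r(z))\,e^{-\lambda r(z)}.$$

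The function $(1+\lambda r)e^{-\lambda r}$ has value $1$ and derivative $0$ at $r=0$. Hence

$$\Psi(z_l)=\varphi(u(z_l)),\qquad e^{-\lambda(1/2-\rho_l)}\nabla\Psi(z_l)=\pm u(z_l)\,z_m/w.\tag{7}$$

We next find $V(\xi')$ with $\mathbb E[Ve^{\mathrm i\omega\langle z,\xi'\rangle}]=\Psi(z)$ for all $z$. Choose an orthonormal basis whose first vector is $z_m/\sqrt w$. Let $\zeta$ and $\chi$ be the coordinates of $\omega z$ and $\xi'$ in this basis. Then $u=\zeta_1/\sqrt{2\beta}$ and $\lambda r=|\zeta|^2/2-\beta u$, so

$$\Psi=e^{-|\zeta|^2/2}\Big(A(\zeta_1)+B(\zeta_1)\sum_{k=2}^n\zeta_k^2\Big).$$

Here $A$ and $B$ are finite linear combinations of terms $\zeta_1^je^{a\zeta_1}$ with real $a$, and depend only on $\beta$. For a standard normal scalar $g$,

$$\mathbb E\big[e^{-\mathrm iag+a^2/2}e^{\mathrm i\zeta g}\big]=e^{a\zeta-\zeta^2/2},\qquad\mathbb E\big[(1-g^2)e^{\mathrm i\zeta g}\big]=\zeta^2e^{-\zeta^2/2}.$$

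Differentiating the first identity in $a$ shows that we can take

$$V=\tilde A(\chi_1)+\tilde B(\chi_1)\sum_{k=2}^n(1-\chi_k^2),$$

where $\tilde A,\tilde B$ have polynomial growth and depend only on $\beta$. Thus $\mathbb E|V|^4\le Cn^2$. Since $\Psi(0)=0$ and $\nabla\Psi(0)=0$, we also have $\mathbb EV=0$ and $\mathbb E[V\xi']=0$.

Set $U_\lambda=e^{-\mathrm i\omega b_{m-n}}V$. Property 1 follows from the independence of $b_{m-n}$ and $\xi'$. For property 2 there are three cases.

- If $l\le m-n$, each expectation has a factor $\mathbb EV$ or $\mathbb E[V\xi_k]$ that is zero.
- If $l>m-n\ge k$, then $U_\lambda\partial_b\psi_\lambda$ depends only on $\xi'$, and $\mathbb E\xi_k=0$.
- If $k,l>m-n$, the expectation is $e^{-\lambda(1/2-\rho_l)}\partial_k\Psi(z_l)$. The two values cancel by (7).

Finally, the sum in property 3 equals $\int_0^1y\,(e^{(1-y)/2}-e^{(1-y)/4})\,dy>0$. $\square$

### B.3 Indistinguishability

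Condition on $Z=1$, and for now let $\alpha$ have its unconditioned Gaussian law. Let $\Xi\in\mathbb R^{d\times m}$ be the matrix of standardized increments, with rows $\xi_a$. Let $F(\alpha)$ have entries $\partial_bf_a(b_{l,a},\rho_l)$; it is real-linear in $\alpha$.

We give the estimator oracle answers at all $m$ nodes, which can only help it. Its data are then equivalent to

$$\mathcal D(\alpha)=\big(O\Xi,\ O[F(\alpha)+\sigma G_1+\sigma G_2]\big),$$

together with independent Brownian bridges between the nodes. Here $G_1,G_2$ are standard Gaussian matrices. For a small absolute constant $\epsilon$, define the shift

$$v_a=\epsilon\,U_{\lambda_a}(\xi_a)/\sqrt{nd}.$$

It depends only on $\Xi$, and $\mathbb E|v|^2\le C\epsilon^2$.

> **Lemma 6** [The shift is hidden]. Conditionally on $(\Xi,\alpha,G_1)$, the laws of $\mathcal D(\alpha)$ and $\mathcal D(\alpha+v)$ have total variation distance $o_P(1)$.

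*Proof.* Put $Y=F(\alpha)+\sigma G_1$ and $\Gamma=F(v)$, and let $\Pi$ project onto the column span of $\Xi$. We use the fact that a standard Gaussian matrix with $m=o(d)$ columns and $(1-o(1))d$ rows has least singular value at least $\sqrt d/2$ with probability $1-o(1)$ (Davidson and Szarek, 2001).

Since $|\Gamma_{al}|^2\le|v_a|^2\log d/d$, we have $\|\Gamma\|_F^2=O_P(m\log d/d)$. Each entry of $\Xi^\top\Gamma$ is a sum of $d$ independent terms. Its mean is zero by property 2, and its variance is $O(\log d/d)$ by property 1. Therefore

$$\|\Pi\Gamma\|_F=O_P\big(m\sqrt{\log d}/d\big).\tag{8}$$

Now let $A=(I-\Pi)Y$ and $B=(I-\Pi)(Y+\Gamma)$. Given $\Xi$, the matrices $\Pi$ and $\Gamma$ are fixed, and each column of $Y$ has independent centered entries of variance at most $2\log d/d$. Hence

$$\mathbb E\big[\|Y^\top(I-\Pi)\Gamma\|_F^2\mid\Xi\big]\le\frac{2m\log d}{d}\|\Gamma\|_F^2,$$

and so $\|A^\top A-B^\top B\|_F=O_P(m\log d/d)$.

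Projecting $A$ orthogonally to the columns of both $\Xi$ and $F(\alpha)$ leaves $\sigma$ times a standard Gaussian matrix with at least $d-2m$ rows. The least singular value of $A$ is thus at least $\sigma\sqrt d/2$ with probability $1-o(1)$.

Put $P=(A^\top A)^{1/2}$, $P'=(B^\top B)^{1/2}$ and $X=P-P'$. Taking the inner product of $XP+P'X=P^2-P'^2$ with $X$ gives

$$\|P-P'\|_F\le\frac{\|A^\top A-B^\top B\|_F}{\lambda_{\min}(P)}=O_P\Big(\frac{m\log d}{\sigma d^{3/2}}\Big).\tag{9}$$

By the polar decompositions of $A$ and $B$, there is an orthogonal $O'$ that fixes the columns of $\Xi$ and satisfies $\|O'A-B\|_F=\|P-P'\|_F$. From (8) and (9),

$$\sigma^{-1}\|O'Y-(Y+\Gamma)\|_F=O_P\big(m\,d^{-1/4}\log d\big)=o_P(1).$$

Rotation invariance of $O$ and $G_2$ shows that $\mathcal D(\alpha)$ has the same conditional law as $(O\Xi,O[O'Y+\sigma G_2])$. Its distance from the law of $\mathcal D(\alpha+v)$ is at most the distance between two Gaussians with covariance $\sigma^2I$ and means $O'Y$ and $Y+\Gamma$. This is $o_P(1)$. $\square$

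### B.4 Completing the lower bound

By (6), the true log-odds at $t_*$ are

$$\ell(\alpha)=\sum_a\log\big(1+f_a(b_{m,a},\tfrac12)\big).$$

Set $\ell=0$ if some factor is not positive, which has probability $o(1)$ for both $\alpha$ and $\alpha+v$. At these arguments, $\sum_af_a$ is centered with variance at most $4$, $\mathbb E\sum_af_a^2\le4$, and $\max_a|f_a|=o_P(1)$. Hence $|\ell(\alpha)|\le C$ with probability at least $0.95$.

Let $\eta_a$ be the change in $f_a(b_{m,a},\frac12)$ when $\alpha$ is replaced by $\alpha+v$. The $\eta_a$ are independent, and $|\eta_a|\le2|v_a|/\sqrt d$. By properties 1 and 3, their sum has mean $\Delta_*=c_1\epsilon/\sqrt n$ and variance $O(1/d)$. The Taylor remainder is at most $C\sum_a|\eta_a|(|f_a|+|\eta_a|)=O_P(d^{-1/2})$ with probability $1-o(1)$. Since $n=o(d)$,

$$\ell(\alpha+v)-\ell(\alpha)=(1+o_P(1))\Delta_*.\tag{10}$$

Say that the estimator *succeeds* if its log-odds are within $\Delta_*/4$ of the truth. Let $p$ be its success probability with amplitudes $\alpha$. The laws of $(\Xi,\alpha)$ and $(\Xi,\alpha+v)$ differ in total variation by at most $\mathbb E|v|\le C\epsilon$. Its success probability with amplitudes $\alpha+v$ is therefore at least $p-C\epsilon$.

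By Lemma 6, the two experiments can be coupled to give identical data with probability $1-o(1)$. By (10), they then both succeed with probability $o(1)$. Thus $2p-C\epsilon\le1+o(1)$. For small $\epsilon$ and large $d$, this gives $p\le0.55$.

With probability at least $1/3$, therefore, $\alpha$ is admissible, $|\ell(\alpha)|\le C$, and the estimator fails. On this event its weights are wrong by at least $c\Delta_*$. Pinsker's inequality and $\mathbb P(Z=1)=\frac12$ give expected KL error at least $c/n$ under our prior. By (5), this is the claimed bound for $M=2$.

**General $M$.** Let $K=\log_2M\le\sqrt d$, and let $d'$ be the largest even integer at most $d/K$. Then $d'\ge\sqrt d-2$ and $N\le d'^{1/20}$. Place independent copies of the two-model prior on $K$ disjoint blocks of dimension $d'$, using the same $t_*$. Use a common Gaussian on any remaining coordinates.

The $M$ models are the products obtained by choosing one model in each block, and the oracle concatenates the block answers. These models are log-concave. Both $\mathcal I(t_{\max})$ and $\varepsilon_{\rm sc}^2$ add over blocks, so each is at most $Kd'^{-1/13}\le d^{-1/30}\log M$.

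The estimator minimizing the prior-averaged KL error is $\mathbb E[\kappa_{t_*}\mid\text{data}]$. The blocks are independent, so both this estimator and $\kappa_{t_*}$ are products over blocks. Its error is the sum of the $K$ block errors, and is at least

$$cK\min\Big\{1,\frac{R\log d'}{N}\Big\}.$$

Every estimator has at least this error on some instance in the support of the prior. Since $\log d'\ge\frac13\log d$, Theorem 2 follows. $\square$
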